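\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Training modified ReLU networks to fast nonparametric rates\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
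Global minimizers of $l_1$ and squared $l_2$ penalized least squares over modified ReLU networks are known to be nearly minimax. We address their computation. For modified networks whose output layer is a chain of residual ReLU units, we prove that noisy gradient descent with either penalty, run on all weights from a random start for polynomially many steps, competes with every piecewise polynomial on $M$ disjoint cells at the price $M\log^2n/n$. A single run is therefore minimax, up to a logarithmic factor, for H\"older functions of any given range of smoothness, for sparse multi-index models in high dimension, for spatially inhomogeneous functions and for functions with jumps along smooth surfaces. The trained network is sparse, and it minimizes the penalized empirical risk up to the statistical error and logarithmic factors.

\vskip.2cm\noindent{\bf Keywords}: convex penalties, Langevin algorithm, neural networks, nonparametric regression, oracle inequalities
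\end{abstract}

\section{Introduction}

Suppose that a $d$-variate regression function $g_0$ is to be estimated from a sample $(\X_i,Y_i)$, $i=1,\dots,n$. Much of the statistical theory of neural networks $g_\theta$ concerns global minimizers of
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n(Y_i-g_\theta(\X_i))^2+J_n(\theta).
\end{equation}
If $J_n$ enforces sparsity, these minimizers attain the rate $n^{-2\beta/(2\beta+d)}$ for $\beta$-smooth functions up to logarithms \cite{OK,SH}. They also exploit low-dimensional structure, spatial inhomogeneity and smooth discontinuities \cite{IF,SH,Suz}. Beknazaryan and Sang \cite{BS} distinguish two tasks:

(i) to bound the prediction error of a minimizer of \eqref{obj};

(ii) to compute such a minimizer.

\noindent With (ii) in view, they ask for a convex $J_n$. The bound for ordinary $l_1$ penalized networks in \cite{TXL} is only of order $1/\sqrt n$. By passing the weights through a soft-thresholding function, \cite{BS} obtains the rate $n^{-2\beta/(2\beta+d)}\log^7n$ with both the $l_1$ and the squared $l_2$ penalty. This settles (i) for these \emph{modified} networks, but gives no algorithm for (ii).

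Existing guarantees for training algorithms fall well short of what is known for global minimizers. Kohler \cite{Ko} shows that polynomially many gradient steps on parallel logistic networks, with an initialization tuned to $\beta$, give the rate $n^{-2\beta/(2\beta+d)+\varepsilon}$, and \cite{KMK} reduces the loss to a logarithmic factor by pruning. The result of \cite{Ko} remains true when the inner weights are frozen \cite[Remark 1]{Ko}. Like the results for ReLU networks in the kernel regime \cite{Zh}, it gives a rate that linear estimators also attain. Noisy gradient descent can outperform all linear estimators \cite{SA}, but arguments through convergence to the Gibbs measure \cite{RRT,SA} involve a spectral gap that may be exponentially small in $n$. Recent work avoids this route and bounds the training loss \cite{Ts} and the generalization gap \cite{Har} of Langevin dynamics.

There is a specific obstacle to rates much faster than $1/\sqrt n$. If the output is a linear combination of features, a local step adds one feature to the current fit. For strongly correlated features, the fact that no such step helps yields in general only a slow rate; see \cite{BCDD} for greedy methods and \cite{ZWJ} for bad local minima in sparse linear regression.

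We solve (ii), up to the statistical error, for modified ReLU networks in which the linear output layer is replaced by a chain of residual units. The algorithm is gradient descent on the $l_1$ or squared $l_2$ penalized empirical risk, with Gaussian noise and a slowly decreasing penalty level. After polynomially many steps its last iterate satisfies an oracle inequality whose remainder is linear in the number of pieces of the oracle (Theorem \ref{main}). For $\beta$-smooth functions the rate is $(\log n/n)^{2\beta/(2\beta+d)}$, and only an upper bound on $\beta$ has to be known. The same run is nearly minimax on classes where all linear estimators are polynomially slower (Corollary \ref{rates}). To our knowledge, no oracle inequality of this kind was known for a polynomial-time gradient method on ReLU networks.

The main observation is that a residual unit can \emph{overwrite} the current fit on a cell, whatever that fit is. Overwriting on disjoint cells gives additive gains, so correlations between features play no role. We show that the training dynamics finds these moves by itself. The weight modifier is what makes the time polynomial in our proof: its flat parts give the values $0,\pm1$ positive probability, so a network with $O(\log n)$ such weights appears with probability $n^{-O(1)}$.

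Several ingredients come from elsewhere. Overwriting a predictor on a subset is the update of the decision-list algorithms in \cite{GKR,TH}. Our output chain is a relaxed max--min string \cite{HS}, built from non-expansive residual layers as in \cite{Me}. Approximation with a finite set of weights is studied in \cite{Be}. That small Fisher information is useful without mixing is the theme of \cite{BCESZ,Liu}. The free energy method for annealing appears in \cite{Mi}, and the decrease of free energy is combined with PAC-Bayesian bounds \cite{Ca} in \cite{Har}.

\textit{Notation.} Scalar functions act entry-wise on vectors and matrices, and a dot denotes successive application. We write $|\theta|_p^p=\sum_i|\theta_i|^p$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$ and $\|\cdot\|_{2,P}$ for the norm of $L_2(P)$. Logarithms are natural unless a base is shown, and $\KL$ is the Kullback--Leibler divergence. The ball of radius $F$ of $\beta$-H\"older functions on $[0,1]^d$, defined as in \cite{SH}, is denoted by $\mathcal C_d^\beta(F)$.

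\section{Modified ReLU networks with a residual output}

Let $\rho(z)=\max\{z,0\}$, $T(z)=\max\{-1,\min\{z,1\}\}$ and
$$\alpha(v)=\operatorname{sign}(v)\min\{\rho(|v|-1),1\}.$$
This is the modifier of \cite{BS} followed by $T$. It vanishes on $[-1,1]$ and equals $\pm1$ outside $(-2,2)$. Fix $F\ge1$, a penalty exponent $p\in\{1,2\}$ and integers $K\ge2$, $L$, $w$, and put $\tau=(2\log K)^{1/p}\geq1$. For matrices $V_0\in\R^{w\times(d+1)}$, $V_1,\dots,V_{L-1}\in\R^{w\times w}$ and $V_L\in\R^{1\times w}$, let
$$h_V(\x)=F\,T\big(\alpha(V_L)\cdot\rho\cdot\alpha(V_{L-1})\cdot\ldots\cdot\rho\cdot\alpha(V_1)\cdot\rho\cdot\alpha(V_0/\tau)\cdot(1,\x)\big).$$
We use $K$ such networks $h_1,\dots,h_K$, each with its own weights, and call them \emph{features}. They are combined by the residual units
$$R_a(u,z)=u+a\,\rho\big(a(z-u)\big),\qquad a\in[-1,1].$$
Let $[j]\in\{1,\dots,K\}$ be congruent to $j$ modulo $K$. Given weights $v_1,\dots,v_{K^2}$, set $u_0=0$ and
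$$a_j=\alpha(v_j/\tau),\qquad u_j(\x)=R_{a_j}\big(u_{j-1}(\x),h_{[j]}(\x)\big),\qquad g_\theta=u_{K^2}.$$
Here $\theta\in\R^D$ lists the $v_j$ and the entries of all matrices. Thus $g_\theta$ is a ReLU network with skip connections. Its \emph{modified weights} are the \emph{gates} $a_j$ and the entries of the matrices $\alpha(V_0/\tau),\alpha(V_1),\dots,\alpha(V_L)$. A unit with $a_j=0$ is the identity.

We have
\begin{equation}\label{convex}
R_a(u,z)=\begin{cases}(1-a^2)u+a^2\max\{u,z\},&a\ge0,\\ (1-a^2)u+a^2\min\{u,z\},&a\le0.\end{cases}
\end{equation}
Hence $\|g_\theta\|_\infty\le F$, the map $R_a(u,z)$ is nondecreasing in each of $a,u,z$, and for $u,u',z,z'\in[-F,F]$
\begin{equation}\label{nonexp}
|R_a(u,z)-R_{a'}(u',z')|\le\max\{|u-u'|,|z-z'|\}+4F|a-a'|.
\end{equation}
If $a,a',b$ are all nonnegative or all nonpositive, then \eqref{convex} also gives
\begin{equation}\label{semi}
R_{a'}(R_a(u,z),z)=R_b(u,z)\quad\text{whenever}\quad(1-a^2)(1-a'^2)=1-b^2.
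\end{equation}

To \emph{prune} $\theta$, set to zero the weights of every feature whose gates all vanish, and replace each other weight by the number of least modulus with the same modified value. Pruning does not change $g_\theta$. The nonzero entries of a pruned vector exceed $1$ in modulus, so there are at most $|\theta|_p^p$ of them.

\section{Main results}

We observe $n$ independent copies of $(\X,Y)$, where $Y=g_0(\X)+\epsilon$ and $\|g_0\|_\infty\le F$. The law $P_\X$ of $\X$ on $[0,1]^d$ is arbitrary. The noise is independent of $\X$ and satisfies $\EX e^{t\epsilon}\le e^{t^2\sigma^2/2}$ for all $t\in\R$. Write
$$\cL(g)=\frac1n\sum_{i=1}^n(Y_i-g(\X_i))^2,\qquad\cL(\theta)=\cL(g_\theta),\qquad J(\theta)=|\theta|_p^p .$$
Let $\pi$ be the probability measure with density proportional to $e^{-J}$, so that the weights are iid Laplace or Gaussian. Draw $\theta^0$ from $\pi$ and iterate
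\begin{equation}\label{alg}
\theta^{s+1}=\theta^s-\eta\,\nabla(\gamma_s\cL+J)(\theta^s)+\sqrt{2\eta}\,\xi^s,\qquad s=0,\dots,S-1,
\end{equation}
where the $\xi^s$ are independent standard Gaussian vectors and
$$\eta=S^{-10/11},\qquad\gamma_s=\gamma_*^{s/S},\qquad\gamma_*=\frac n{8\sigma^2+4F^2}.$$
This is noisy gradient descent on \eqref{obj} with the penalty $J/\gamma_s$. Each iterate has a density, so the gradients exist almost surely. Let $\hat\theta$ be the pruned version of $\theta^S$ and put $\hat g_n=g_{\hat\theta}=g_{\theta^S}$.

\begin{definition}
Fix an integer $r\ge2$. A polynomial is \emph{admissible} if it involves at most $r$ coordinates, has degree at most $r$ and has coefficients in $[-n^r,n^r]$. Admissible polynomials $\ell_1,\dots,\ell_r$ define a \emph{cell} $Q$ and its \emph{enlargement} $Q^+$ by
$$Q=\{\x\in[0,1]^d:\max_i\ell_i(\x)\le0\},\qquad Q^+=\{\x\in[0,1]^d:\max_i\ell_i(\x)<1\}.$$
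Let
$$\cA_M=\inf\bigg\{\sum_{j=1}^M\int_{Q_j}(q_j-g_0)^2dP_\X+P_\X\Big([0,1]^d\setminus\bigcup_{j=1}^MQ_j\Big)\bigg\},$$
where the infimum is over admissible $q_j$ and possibly empty cells $Q_j$ with disjoint enlargements. Finally, let
$$\psi_n=\frac1n\int_1^n\min_{1\le M\le n}\Big\{\cA_M+\frac{M\log n}\gamma\Big\}d\gamma.$$
\end{definition}

The cells need not come from a grid or a tree, and each may involve different coordinates. Since the coefficients may be large, $Q^+\setminus Q$ can be very thin. Clearly
\begin{equation}\label{psi}
\frac{\log^2n}n\le\psi_n\le\min_{1\le M\le n}\Big\{\cA_M+\frac{M\log^2n}n\Big\}.
\end{equation}

\begin{theorem}\label{main}
For every integer $r\ge2$ there are integers $w,L_0,c_0$, depending only on $r$, and a constant $C=C(r,\sigma,F)$ with the following property. Let $p\in\{1,2\}$, $n\ge C$, $d\le n^r$ and
$$K=n^r,\qquad L=L_0\lceil\log n\rceil,\qquad S\ge n^{c_0}.$$
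Then
\begin{equation}\label{risk}
\EX\|\hat g_n-g_0\|^2_{2,P_\X}\le C\psi_n
\end{equation}
and
\begin{equation}\label{size}
\EX|\hat\theta|_p^p\le Cn\psi_n\log n.
\end{equation}
Moreover, for every $\lambda\ge C\log n/n$,
\begin{equation}\label{opt}
\EX\Big[\cL(\hat\theta)+\lambda|\hat\theta|_p^p-\inf_{\theta\in\R^D}\big\{\cL(\theta)+\lambda|\theta|_p^p\big\}\Big]\le C\lambda n\psi_n\log n.
\end{equation}
The expectations are over the data and the randomness of the algorithm.
\end{theorem}

For $S=n^{c_0}$ the number of arithmetic operations is polynomial in $n$, with an exponent that depends only on $r$. At the penalty level $\lambda=\log_2^6n/n$ of \cite{BS}, the optimization error in \eqref{opt} is $O(\psi_n\log^7n)$.

\begin{corollary}\label{rates}
In the setting of Theorem \ref{main}, the following bounds hold for $\psi_n$, and hence for the risk of $\hat g_n$, uniformly over each class. In (b)--(d) the dimension $d$ is fixed and $P_\X$ has a density bounded by a constant.
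\begin{itemize}
\item[(a)] Let $g_0=f\circ A$, where $f\in\mathcal C_k^\beta(F)$ and $A:[0,1]^d\to[0,1]^k$ is an affine map involving at most $d_0$ coordinates. If $r>2\max\{\beta,k,d_0\}$, then, uniformly in $d\le n^r$ and $P_\X$,
$$\psi_n=O\big((\log n/n)^{\frac{2\beta}{2\beta+k}}\big).$$
\item[(b)] Let $g_0$ lie in a ball of the Sobolev space $W^\beta_u([0,1]^d)$, where $\beta\in\mathbb N$, $1\le u<\infty$ and $\beta/d>1/u-1/2$. If $r>2\max\{\beta,d\}$, then $\psi_n=O\big((\log n/n)^{\frac{2\beta}{2\beta+d}}\big)$.
\item[(c)] Let $d\ge2$, and let $g_0$ equal $f_1$ on $\{x_d\le f_0(x_1,\dots,x_{d-1})\}$ and $f_2$ elsewhere, where $f_1,f_2\in\mathcal C_d^\beta(F)$, $f_0\in\mathcal C_{d-1}^{\beta'}(F)$ and $\beta'\ge1$. If $r>2\max\{\beta,\beta',d\}$, then
$$\psi_n=O\big((\log n/n)^{\frac{2\beta}{2\beta+d}}+(\log n/n)^{\frac{\beta'}{\beta'+d-1}}\big).$$
\item[(d)] Let $g_0$ be an admissible polynomial on each simplex of an arbitrary partition of $[0,1]^d$ into $M\le n$ simplices. If $r>2d$, then $\psi_n=O(M\log^2n/n)$.
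\end{itemize}
\end{corollary}

The powers of $n$ in (a)--(c) are the minimax ones \cite{IF,St}. Case (a) with $A$ the identity is the setting of \cite{BS}. There $\hat\theta$ has on average $O(n^{d/(2\beta+d)}\log^2n)$ nonzero entries, which is within a logarithmic factor of the sparsity prescribed in \cite{SH}. In case (b) with $u<2$, linear estimators are polynomially slower already for $d=1$; see \cite{DJ,Suz}.

\section{Proofs}

The argument has three parts.
\begin{itemize}
\item Subsection 4.1 shows that a network with large excess empirical risk is improved by one more residual unit, placed at the end of the chain.
\item Subsection 4.2 shows that a distribution with small Fisher information relative to the Gibbs measure gives little mass to networks that can be improved in this way.
\item Subsection 4.3 uses these facts to bound the free energy of a diffusion that approximates \eqref{alg}. Theorem \ref{main} and Corollary \ref{rates} are proved at its end.
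\end{itemize}

Constants denoted by $c$ depend only on $r$, and those denoted by $C$ depend only on $r,\sigma,F$. Both may change from line to line. We take $n$ large enough that factors $C$ can be absorbed into $n^c$.

We record three elementary facts. First, $D\le n^c$ and $(d+1)w^L\le n^c$. Since the modified weights lie in $[-1,1]$, it follows with \eqref{nonexp} that
\begin{equation}\label{lip}
\text{changing one modified weight by $t$ changes each $h_k$, and $g_\theta$, by at most $Fn^c|t|$.}
\end{equation}
Second, we write $\pi$ also for the law of any subset of the weights, and $\pi_1$ for the law of one weight. From $(s+t)^p\ge s^p+t^p$ for $s,t\geq0$, and from the choice of $\tau$,
\begin{equation}\label{prior}
\pi_1(|v|>\tau)\le K^{-2},\qquad\text{and the density of $\pi_1$ is at least $n^{-c}$ on $[-3\tau,3\tau]$.}
\end{equation}
Third, put $B_i=4F+2|\epsilon_i|$ and $B=n^{-1}\sum_iB_i$. For $u,u'\in[-F,F]$ we have $|(Y_i-u)^2-(Y_i-u')^2|\le B_i|u-u'|$. So, for functions bounded by $F$,
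\begin{equation}\label{loss}
|\cL(g)-\cL(g')|\le B\|g-g'\|_\infty,\qquad\EX B^2\le C.
\end{equation}
On the event $\Omega=\{\sum_i|\epsilon_i|\le2\sigma n\}$ we have $B\le C$. Since $\EX e^{2|\epsilon|/\sigma}\le2e^2$, Markov's inequality gives $\mathbb P(\Omega^c)\le e^{-n}$. We write $\Delta(\theta)=\cL(\theta)-\cL(g_0)$.

\subsection{Overwriting a network on a cell}

\begin{lemma}\label{patch}
The integers $w$ and $L_0$ can be chosen so that the following holds. For every cell $Q$ and admissible $q$ there are functions $h^+,h^-:[0,1]^d\to[-F,F]$ such that
\begin{itemize}
\item[(i)] $h^+=-F$ and $h^-=F$ outside $Q^+$;
\item[(ii)] $h^+=h^-$ and $|h^\pm-FT(q/F)|\le F/n$ on $Q$;
\item[(iii)] $\pi\{V:\|h_V-h^\pm\|_\infty\le F/n\}\ge n^{-c}$ for each sign.
\end{itemize}
\end{lemma}

\begin{proof}
We build $h^\pm$ as features by specifying their modified weights. Call a modified weight \emph{exceptional} if it is not in $\{0,\pm1\}$. In this proof, ``bounded'' means bounded in terms of $r$.

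The first layer copies the constant $1$ and the at most $r(r+1)$ coordinates occurring in $q,\ell_1,\dots,\ell_r$. A real number $z$ is carried between layers as the pair $\rho(z),\rho(-z)$. By duplicating neurons, a linear combination with bounded integer coefficients can be formed with a bounded number of layers and neurons and no exceptional weight. Multiplication by a constant in $[-1,1]$ needs a bounded number of exceptional weights.

Let $m=\lceil r\log_2n\rceil$. For $z\in[0,1]$ put $t_0=s_0=z$ and
$$t_{i+1}=2t_i-2\rho(2t_i-1),\qquad s_{i+1}=4s_i-t_{i+1}.$$
Then $4^{-m}s_m=z-\sum_{i=1}^m4^{-i}t_i$ is the piecewise linear interpolant of $z^2$ on the grid of mesh $2^{-m}$, and its error is at most $4^{-m-1}$ \cite[proof of Proposition 2]{Ya}. The recursion has bounded integer coefficients, so only the final factor $4^{-m}$ is exceptional. Using
$$zz'=2\big((z+z')/2\big)^2-z^2/2-z'^2/2$$
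and truncating each product to $[0,1]$, we compute any monomial of degree at most $r$ with error at most $r4^{-m}$. An admissible polynomial has at most $4^r$ monomials. We multiply each by $2^{-m}$ times its coefficient, add the results, and double the sum $m$ times. The error is at most $4^rrn^r4^{-m}\le1/n$.

Let $\tilde q$ and $\tilde\ell_i$ be the approximations of $q/F$ and $\ell_i$ obtained in this way, and set
$$h^\pm=F\,T\Big(T(\tilde q)\mp2\sum_{i=1}^r\rho(3\tilde\ell_i-1)\Big).$$
The sum vanishes on $Q$ and is at least $1$ outside $Q^+$, which gives (i) and (ii). The construction has bounded width, depth at most $cm$ and a bounded number of exceptional weights. This determines $w$ and $L_0$; we pad with zero weights and identity layers.

For (iii), require that every non-exceptional weight be matched exactly and every exceptional weight within $n^{-c}$. By \eqref{lip}, this implies $\|h_V-h^\pm\|_\infty\le F/n$ for a suitable $c$. Outside the first layer there are at most $Lw^2\le c\log n$ non-exceptional weights, each matched with probability at least an absolute constant. Each of the boundedly many exceptional weights is matched with probability at least $n^{-c}$. By \eqref{prior}, so is each of the boundedly many ones in the first layer. The zeros of the first layer are all matched with probability at least $(1-K^{-2})^{w(d+1)}\ge1/2$. Independence gives (iii).
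\end{proof}

Let $\mathcal H$ be the set of all the functions $h^\pm$ of Lemma \ref{patch}. Define the \emph{gain}
$$G(\theta)=\sup_{h\in\mathcal H,\ a=\pm1}\big[\cL(g_\theta)-\cL(R_a(g_\theta,h))\big].$$
It is continuous in $\theta$, depends on $\theta$ only through $g_\theta$, and satisfies $|G|\le C$ on $\Omega$.

\begin{lemma}\label{gain}
For each $M$ there is a function $\hat A_M$ of the data such that $\EX[\one_\Omega\hat A_M]\le C(\cA_M+1/n)$ and
$$\Delta(\theta)\le2M\,G(\theta)+\hat A_M\qquad\text{for all }\theta.$$
\end{lemma}

\begin{proof}
Choose $Q_j,q_j$ attaining $\cA_M$ within $1/n$, and let $h_j^\pm$ be given by Lemma \ref{patch}. Write $g=g_\theta$ and consider the $2M$ functions $\max\{g,h_j^+\}$ and $\min\{g,h_j^-\}$. Each lowers $\cL$ by at most $G(\theta)$. We compute the sum of these $2M$ decreases observation by observation.

The two functions with index $j$ agree with $g$ outside $Q_j^+$, and the sets $Q_j^+$ are disjoint. At a point of $Q_j$, one of the two equals $g$ and the other equals $h_j^+$. So an observation with $\X_i\in Q_j$ contributes exactly
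$$n^{-1}\big[(Y_i-g(\X_i))^2-(Y_i-h_j^+(\X_i))^2\big].$$
An observation outside all cells contributes at least $-4FB_i/n$, and its contribution to $\Delta(\theta)$ is at most $2FB_i/n$. The inequality therefore holds with
$$\hat A_M=\frac1n\sum_{i=1}^n\Big[\sum_j\one_{Q_j}(\X_i)\big((Y_i-h_j^+(\X_i))^2-\epsilon_i^2\big)+6FB_i\one\{\X_i\notin\textstyle\bigcup_jQ_j\}\Big].$$
On $Q_j$ we have $|h_j^+-g_0|\le|q_j-g_0|+F/n$, so $\EX\hat A_M\le C(\cA_M+1/n)$. Since $\EX\hat A_M^2\le C$, restricting to $\Omega$ changes the expectation by at most $Ce^{-n/2}$.
\end{proof}

\subsection{A functional inequality for the Gibbs measure}

In this subsection $\varphi$ is any bounded $C^1$ function with bounded gradient. A \emph{box} is a product of intervals, which may be unbounded.

\begin{lemma}\label{poin}
Let $\Pi$ be a box and let $\bar\varphi$ be the $\pi$-average of $\varphi$ on $\Pi$. Then
\begin{equation}\label{P1}
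\int_\Pi(\varphi-\bar\varphi)^2d\pi\le4\int_\Pi|\nabla\varphi|^2d\pi,
\end{equation}
and for every measurable $E\subset\Pi$ with $\pi(E)>0$,
\begin{equation}\label{P2}
\int_\Pi\varphi^2d\pi\le\frac{12}{\pi(E)}\Big(\int_E\varphi^2d\pi+\int_\Pi|\nabla\varphi|^2d\pi\Big).
\end{equation}
\end{lemma}

\begin{proof}
Poincar\'e inequalities tensorize, so it suffices to prove \eqref{P1} for a closed interval. Let $t_0$ be its point nearest to $0$ and put $f=\varphi-\varphi(t_0)$. Consider the part $(t_0,t_1)$ to the right of $t_0$; if it is nonempty, then $t_0\ge0$. Since $\int_t^\infty e^{-v^p}dv\le e^{-t^p}$ for $t\ge0$,
$$\int_{t_0}^{t_1}f^2e^{-v^p}dv=\int_{t_0}^{t_1}2f(t)f'(t)\int_t^{t_1}e^{-v^p}dv\,dt\le2\int_{t_0}^{t_1}|ff'|e^{-t^p}dt.$$
The Cauchy--Schwarz inequality and the symmetric argument on the left give \eqref{P1}. For \eqref{P2}, combine \eqref{P1} with
$$\int_\Pi\varphi^2d\pi\le\bar\varphi^2+\int_\Pi(\varphi-\bar\varphi)^2d\pi,\qquad\pi(E)\bar\varphi^2\le2\int_E\varphi^2d\pi+2\int_\Pi(\varphi-\bar\varphi)^2d\pi.$$
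\end{proof}

Let $N(\theta)$ be the number of nonzero gates.

\begin{proposition}\label{key}
There is $\kappa=\kappa(r)$ with the following property. Fix data in $\Omega$ and $\gamma\in[1,n]$, and put
$$\nu=e^{-\gamma\Delta}\pi,\qquad\cB=\{\theta:N(\theta)<K,\ \gamma G(\theta)>\kappa\log n\}.$$
Then
$$\int_\cB\varphi^2d\nu\le n^{-2}\int\varphi^2d\nu+n^c\int|\nabla\varphi|^2d\nu.$$
\end{proposition}

\begin{proof}
Write $\cE=\int|\nabla\varphi|^2d\nu$. No constant in this proof depends on $\kappa\geq1$. For $0\le j\le j_*:=K^2-K$ let
$$\cB_j=\cB\cap\{a_{j+1}=\dots=a_{j+K}=0\}.$$
The chain contains $K$ disjoint windows of $K$ consecutive gates, and $N<K$ on $\cB$. So the sets $\cB_j$ cover $\cB$. We first move the empty window to the end of the chain, and then use it to improve the network.

\emph{Step 1: moving the window.} For $j<j_*$ let $\Sigma$ exchange the weights $v=v_{j+1}$ and $v'=v_{j+K+1}$. Their units use the same feature. On $\cB_j\cup\cB_{j+1}$, one of these two units and all units between them are the identity, so $\Sigma$ leaves $g_\theta$ and $N$ unchanged. Hence $\Sigma$ is a $\nu$-preserving bijection from $\cB_j$ to $\cB_{j+1}$. We claim that
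\begin{equation}\label{swap}
\int_{\cB_j}(\varphi-\varphi\circ\Sigma)^2d\nu\le n^c\cE.
\end{equation}

Fix all weights other than $(v,v')$, with $a_{j+2}=\dots=a_{j+K}=0$. For $a\in[-1,1]$ let
$$I(a)=\{t\in\R:|\alpha(t/\tau)-a|\le2/n\}.$$
This is an interval. If $|a-\tilde a|\le1/n$, then $I(a)\cap I(\tilde a)$ contains a subinterval of $[-3\tau,3\tau]$ of length $1/n$, and so has $\pi_1$-measure at least $n^{-c}$.

Let $b\in[-1,1]$ be a multiple of $1/n$. The pairs $(a,a')\in[-1,1]^2$ with $ab\ge0$, $a'b\ge0$ and $(1-a^2)(1-a'^2)=1-b^2$ form a monotone arc of length at most $2$ from $(0,b)$ to $(b,0)$. Choose $2n+1$ points along it, including the endpoints, with consecutive distances at most $1/n$. Let $\Pi_0,\dots,\Pi_{2n}$ be the corresponding boxes $I(a)\times I(a')$, and let $\bar\varphi_i$ be the average of $\varphi$ on $\Pi_i$. Put
$$e=\int_{\bigcup_i\Pi_i}|\nabla\varphi|^2\,d\pi(v,v').$$
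By \eqref{P1}, the norm of $\varphi-\bar\varphi_i$ in $L_2(\Pi_i,\pi)$ is at most $2\sqrt e$. Consecutive boxes overlap in measure at least $n^{-c}$, so $|\bar\varphi_i-\bar\varphi_{i-1}|\le n^c\sqrt e$. Since $\Sigma$ preserves $\pi$ and maps $\Pi_0$ onto $\Pi_{2n}$, the triangle inequality gives
$$\int_{\Pi_0}(\varphi-\varphi\circ\Sigma)^2d\pi(v,v')\le n^ce.$$
By \eqref{semi}, all gate values on the arc give the same function. By \eqref{nonexp}, $g_\theta$ is within $16F/n$ of this function on $\bigcup_i\Pi_i$. So $\gamma\Delta$ varies there by at most $C$, by \eqref{loss}. We may therefore insert the weight $\exp(-\gamma\Delta)$ in the integrals on both sides, at the cost of a constant factor. As $b$ runs through its $2n+1$ values, the boxes $\Pi_0$ cover $[-\tau,\tau]\times\R$. Summing over $b$ and integrating over the other weights proves \eqref{swap}.

It follows that $\|\varphi\|_{L_2(\cB_j,\nu)}\le\|\varphi\|_{L_2(\cB_{j+1},\nu)}+(n^c\cE)^{1/2}$. Iterating this and summing over $j\le j_*\le n^{2r}$, we obtain
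\begin{equation}\label{end}
\int_\cB\varphi^2d\nu\le n^c\Big(\int_{\cB_{j_*}}\varphi^2d\nu+\cE\Big).
\end{equation}

\emph{Step 2: opening a gate.} Let $\mathcal D_k$ be the part of $\cB_{j_*}$ on which all gates of the feature $h_k$ vanish. Since $N<K$, the sets $\mathcal D_1,\dots,\mathcal D_K$ cover $\cB_{j_*}$. Let $V$ be the weights of $h_k$ and let $v=v_{j_*+k}$. Fix all other weights so that the corresponding section of $\mathcal D_k$ is nonempty. Then there is a function $g$ such that
$$g_\theta=R_{\alpha(v/\tau)}(g,h_V)\qquad\text{for all }(v,V),$$
and the section is $\{(v,V):|v|\le\tau\}$. Up to a factor not depending on $(v,V)$, the density $\exp(-\gamma\Delta)$ equals
$$\omega(v,V)=\exp\big(\gamma[\cL(g)-\cL(g_\theta)]\big),$$
and $\omega=1$ for $|v|\le\tau$.

By the definition of $\cB$, some $h\in\mathcal H$ and $a=\pm1$ satisfy $\gamma[\cL(g)-\cL(R_a(g,h))]>\kappa\log n$. Suppose that $a=1$; the other case is symmetric. Let $E=\{V:\|h_V-h\|_\infty\le F/n\}$, so that $\pi(E)\ge n^{-c}$ by Lemma \ref{patch}. For $V\in E$, \eqref{nonexp} and \eqref{loss} give
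$$\gamma[\cL(g)-\cL(R_1(g,h_V))]\ge\kappa\log n-C\ge(\kappa-1)\log n.$$
By \eqref{convex}, $\cL(R_a(g,h_V))$ is a convex function of $a^2$ for $a\in[0,1]$. Therefore
\begin{equation}\label{omega}
\omega\ge1\ \text{ on }[-\tau,\infty)\times E,\qquad\omega\ge n^{\kappa-1}\ \text{ on }[2\tau,\infty)\times E.
\end{equation}

Now apply \eqref{P2} twice. For each $|v|\le\tau$, apply it in the variable $V$ to the whole space and its subset $E$. Then, for each $V\in E$, apply it in the variable $v$ to $[-\tau,\infty)$ and its subset $[2\tau,\infty)$, whose measure is at least $n^{-c}$. Both gradient terms are integrals over sets on which $\omega\ge1$. With \eqref{omega} we get
$$\int_{|v|\le\tau}\varphi^2\omega\,d\pi(v,V)\le n^c\Big(n^{1-\kappa}\int\varphi^2\omega\,d\pi(v,V)+\int|\nabla\varphi|^2\omega\,d\pi(v,V)\Big).$$
Integrate over the other weights, sum over $k$ and substitute in \eqref{end}. This gives
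$$\int_\cB\varphi^2d\nu\le n^{c}\Big(n^{1-\kappa}\int\varphi^2d\nu+\cE\Big),$$
and it remains to take $\kappa=c+3$.
\end{proof}

\subsection{Free energy and the oracle inequality}

Put $t_*=S\eta=S^{1/11}$, so that $\eta=t_*^{-10}$, and let $\delta=t_*^{-4}$. By the choice of $c_0$, we may assume that $t_*$ exceeds any given power $n^c$. Let $\tilde\Delta$ and $\tilde J$ be the convolutions of $\Delta$ and $J$ with the centered Gaussian law of covariance $\delta^2\,\mathrm{Id}$. Let $\tilde\pi$ be the probability measure with density proportional to $e^{-\tilde J}$; it does not depend on the data. We have $0\le\tilde J-J\le D\delta$. Together with \eqref{lip} and \eqref{loss}, this gives on $\Omega$
\begin{equation}\label{moll}
\Big|\log\frac{d\tilde\pi}{d\pi}\Big|\le D\delta\le1,\qquad|\tilde\Delta-\Delta|\le\frac1n,\qquad|\tilde\Delta|\le C.
\end{equation}
Let $\gamma(t)=\gamma_*^{t/t_*}$. For fixed data, let $\mu_t$ be the law at time $t\in[0,t_*]$ of the diffusion
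\begin{equation}\label{sde}
d\vartheta_t=-\nabla\big(\gamma(t)\tilde\Delta+\tilde J\big)(\vartheta_t)\,dt+\sqrt2\,dW_t,\qquad\vartheta_0\sim\tilde\pi,
\end{equation}
where $W$ is a standard Brownian motion. The drift is globally Lipschitz.

\begin{lemma}\label{disc}
For data in $\Omega$, the total variation distance between $\mu_{t_*}$ and the conditional law of $\theta^S$ is at most $n^ct_*^{-1/2}$.
\end{lemma}

The proof is given in the Appendix. Next, let $N_0(\theta)$ be the number of nonzero modified weights in the first layers of all features. Under $\pi$, the count $N+N_0$ is a sum of at most $(1+2w)K^2$ independent indicators with means at most $K^{-2}$. Hence $\int e^{N+N_0}d\tilde\pi\le c$. The Donsker--Varadhan inequality
\begin{equation}\label{DV}
\int f\,d\mu\le\KL(\mu\|\tilde\pi)+\log\int e^fd\tilde\pi
\end{equation}
then gives, for every probability measure $\mu$,
\begin{equation}\label{count}
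\int(N+N_0)\,d\mu\le\KL(\mu\|\tilde\pi)+c.
\end{equation}

\begin{lemma}\label{free}
The free energy $\Phi(t)=\gamma(t)\int\tilde\Delta\,d\mu_t+\KL(\mu_t\|\tilde\pi)$ satisfies $\EX[\one_\Omega\Phi(t_*)]\le Cn\psi_n$.
\end{lemma}

\begin{proof}
Fix data in $\Omega$. Let $\tilde\nu_t=e^{-\gamma(t)\tilde\Delta}\tilde\pi$ and $f_t=d\mu_t/d\tilde\nu_t$, so that $\Phi(t)=\int\log f_t\,d\mu_t$. The Fokker--Planck equation reads
$$\partial_tf_t=\nabla\cdot\nabla f_t-\nabla(\gamma(t)\tilde\Delta+\tilde J)\cdot\nabla f_t+\gamma'(t)\tilde\Delta f_t,\qquad f_0=e^{\tilde\Delta}.$$
The function $\tilde\Delta$ is bounded with all its derivatives, and all spatial derivatives of the drift are bounded. By the Feynman--Kac formula, $f_t$ is bounded away from $0$ and $\infty$ and has bounded spatial derivatives, uniformly on $[0,t_*]$. We may thus differentiate and integrate by parts, which gives
\begin{equation}\label{diss}
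\Phi'(t)=\gamma'(t)\int\tilde\Delta\,d\mu_t-I_t,\qquad I_t=4\int|\nabla\sqrt{f_t}|^2d\tilde\nu_t.
\end{equation}

Since $\Phi(0)\le C$ and $|\tilde\Delta|\le C$, we first get $\Phi(t)\le C\gamma(t)$, and then $\KL(\mu_t\|\tilde\pi)\le Cn$. By \eqref{count} and $K\ge n^2$, it follows that $\mu_t(N\ge K)\le C/n$.

Apply Proposition \ref{key} with $\gamma=\gamma(t)$ and $\varphi=\sqrt{f_t}$. By \eqref{moll}, $d\tilde\nu_t/d\nu$ lies in $[e^{-2},e^2]$, so $\mu_t(\cB)\le1/n+n^cI_t$. We have $G\le C$ everywhere, and $G\le\kappa\log n/\gamma(t)$ outside $\cB\cup\{N\ge K\}$. Therefore
$$\int G\,d\mu_t\le\frac{C\log n}{\gamma(t)}+n^cI_t.$$
By Lemma \ref{gain}, \eqref{moll} and \eqref{diss}, for every $1\le M\le n$,
$$\Phi'(t)\le\gamma'(t)\Big(\hat A_M+\frac{CM\log n}{\gamma(t)}\Big)+\big(n^c\gamma'(t)-1\big)I_t.$$
The last term is nonpositive, because $\gamma'(t)\le n^2/t_*$. At time $t$ choose the smallest $M\le n$ that minimizes $\cA_M+M\log n/\gamma(t)$. This choice does not depend on the data. Integrating over $t$ and taking expectations, we obtain
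$$\EX[\one_\Omega\Phi(t_*)]\le C+C\int_1^{\gamma_*}\min_{1\le M\le n}\Big\{\cA_M+\frac{M\log n}\gamma\Big\}d\gamma\le Cn\psi_n.$$
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Fix $\theta$, and put $z=g_\theta(\X)-g_0(\X)$ and $t=2\gamma_*/n$. Then $2t\sigma^2\le1/2$ and $tz^2/2\le1$, so
$$\EX e^{-t(z^2-2\epsilon z)}\le\EX e^{-tz^2/2}\le1-\tfrac t4\EX z^2.$$
By independence of the observations,
\begin{equation}\label{mgf}
\EX\exp\Big(\frac{\gamma_*}2\|g_\theta-g_0\|_{2,P_\X}^2-2\gamma_*\Delta(\theta)\Big)\le1.
\end{equation}
Let $Z$ be the $\tilde\pi$-integral of the exponential in \eqref{mgf}, so that $\EX Z\le1$. Write $\mu=\mu_{t_*}$ and $H=\KL(\mu\|\tilde\pi)$. On $\Omega$, \eqref{moll} and \eqref{DV} give
\begin{align*}
\gamma_*\int\Delta\,d\mu+H&\le\Phi(t_*)+1,\\
\frac{\gamma_*}2\int\|g_\theta-g_0\|^2_{2,P_\X}d\mu-2\gamma_*\int\Delta\,d\mu&\le H+Z.
\end{align*}
Adding twice the first inequality to the second yields
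$$\frac{\gamma_*}2\int\|g_\theta-g_0\|^2_{2,P_\X}d\mu+H\le2\Phi(t_*)+2+Z.$$
By Lemma \ref{free}, \eqref{count} and $H\geq0$, each of the three functions
$$f(\theta)=n\|g_\theta-g_0\|^2_{2,P_\X},\qquad f(\theta)=N(\theta)+N_0(\theta),\qquad f(\theta)=n\Delta(\theta)$$
satisfies $\EX[\one_\Omega\int f\,d\mu]\le Cn\psi_n$. Each is bounded in modulus by $n^cB$. By Lemma \ref{disc}, replacing $\mu$ by the law of $\theta^S$ changes this expectation by at most $1$ if $c_0$ is large. By \eqref{loss}, the event $\Omega^c$ contributes at most $n^ce^{-n/2}$ to $\EX f(\theta^S)$. Hence
\begin{equation}\label{three}
\EX f(\theta^S)\le Cn\psi_n
\end{equation}
for all three functions. The first gives \eqref{risk}.

After pruning, at most $N+N_0$ gate and first-layer weights are nonzero, and each has modulus at most $2\tau$. At most $NLw^2$ other weights are nonzero, and each has modulus at most $2$. Thus $|\hat\theta|_p^p\le c(N+N_0)(\theta^S)\log n$, and \eqref{three} gives \eqref{size}.

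By \eqref{three} and \eqref{size}, inequality \eqref{opt} will follow from
\begin{equation}\label{lower}
\EX\sup_\theta\big[-\Delta(\theta)-\lambda|\theta|_p^p\big]\le C/n.
\end{equation}
Given $\theta$, round its modified weights toward zero to multiples of $n^{-c}$. By \eqref{lip} and \eqref{loss}, this changes $\Delta$ by at most $BF/n$. The rounded network has $m\le|\theta|_p^p$ nonzero modified weights. For some $c_1=c_1(r)$, there are at most $n^{c_1m}$ rounded networks with a given $m\ge0$. By \eqref{mgf} and Jensen's inequality, the maximum over all rounded networks satisfies
$$\EX\max\big[-2\gamma_*\Delta-(c_1+1)m\log n\big]\le\log\sum_{m\ge0}n^{-m}\le1.$$
This proves \eqref{lower} for $\lambda\ge(c_1+1)\log n/(2\gamma_*)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{rates}}]
Constants may now depend on the parameters of the class. Suppose that, for some $s>0$,
\begin{equation}\label{approx}
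\cA_M\le C(M^{-s}+1/n),\qquad1\le M\le n.
\end{equation}
Taking $M=\lceil(\gamma/\log n)^{1/(1+s)}\rceil$ in the definition of $\psi_n$ then gives $\psi_n\le C(\log n/n)^{s/(1+s)}$. As $\cA_M\le1$, it suffices to check \eqref{approx} for $M$ larger than a constant. A set defined by at most $r$ polynomial inequalities $e_i<0$ is the enlargement of the cell $\{\max_ie_i\le-n^{-2}\}$: take $\ell_i=1+n^2e_i$. All $e_i$ below have bounded coefficients, and $r\geq3$, so the $\ell_i$ are admissible for large $n$.

(a) Let $m=\lfloor M^{1/k}\rfloor-1$ and shift the grid of mesh $1/m$ in $\R^k$ uniformly at random. At most $M$ of its open cubes meet $[0,1]^k$. Take their preimages under $A$ as enlargements. The expected $P_\X$-mass outside the cells is at most $2kmn^{-2}\le2k/n$, so some shift achieves this bound. On each cell use a Taylor polynomial of $f$ composed with $A$. Its coefficients are bounded, since those of $A$ lie in $[-1,1]$, and its error is at most $Cm^{-\beta}$. This gives \eqref{approx} with $s=2\beta/k$.

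(b) By the theorem of Birman and Solomjak \cite[Section 3]{BiS}, under the stated conditions there are a partition of $[0,1]^d$ into at most $M$ dyadic cubes and a piecewise polynomial of degree less than $\beta$ on it whose $L_2$ distance from $g_0$ is at most $CM^{-\beta/d}$. Discard the cubes of side less than $n^{-2}$ and take the interiors of the others as enlargements. The volume outside the cells is at most $2dMn^{-2}$. On each remaining cube, replace the polynomial by the $L_2$ projection of $g_0$. By equivalence of norms, the projection is bounded by $CF$ on the cube, so its coefficients are at most $Cn^{2\beta}$. This gives \eqref{approx} with $s=2\beta/d$.

(c) Choose powers of two $m\le m'$ of orders $M^{1/d}$ and $M^{1/(d-1)}$. The graph of $f_0$ is Lipschitz, so it meets $O(m^{d-1})$ cubes of the grid of mesh $1/m$. Divide each of these into columns over the grid of mesh $1/m'$ in $[0,1]^{d-1}$. Cut each column along the graph of a Taylor polynomial of $f_0$ on its base. Together with the undivided cubes this makes $O(m^d+m'^{\,d-1})$ pieces, which is at most $M$ for suitable constants in the choice of $m,m'$. Take the pieces, defined by strict inequalities, as enlargements, and use a Taylor polynomial of $f_1$ or $f_2$ on each. The volume on the wrong side of the graph is at most $Cm'^{-\beta'}$, and the volume outside the cells is at most $CMn^{-2}$. This gives \eqref{approx} with $s=\min\{2\beta/d,\beta'/(d-1)\}$.

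(d) Take the open simplices as enlargements, with unit normal vectors in the $e_i$. Then $\cA_M\le CMn^{-2}$, and \eqref{psi} applies.
\end{proof}

\begin{remark}
The architecture differs from that of \cite{BS}: the modifier is bounded, the features are narrow parallel networks, and the output layer is residual. We prove nothing about training a single wide network with a linear output, or about the general composition classes of \cite{SH}. The exponent $c_0$ is large, so the theorem establishes polynomial complexity and is not a practical schedule. The proof neither uses nor shows that the law of $\theta^S$ is close to the Gibbs measure.
\end{remark}

\section{Appendix}

The comparison of \eqref{alg} with \eqref{sde} uses Girsanov's theorem, as in \cite{Da,RRT}. Those papers assume a Lipschitz gradient. Ours is discontinuous, and we use instead that it has polynomially bounded variation along coordinate lines.

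\begin{proof}[Proof of Lemma \ref{disc}]
Fix data in $\Omega$. By \eqref{lip} and \eqref{loss}, $|\nabla\cL|\le n^c$ almost everywhere.

\emph{Step 1: variation of the gradient.} Let the \emph{pattern} of $\theta$ record the affine piece of $\alpha$ used by each weight and, for each $\X_i$, the signs of the arguments of all ReLU units and the affine pieces used by the truncations $T$. On the set of $\theta$ with a given pattern, $\cL$ equals a polynomial of degree at most $4$ in each coordinate. So $\nabla\cL$ equals the gradient of that polynomial almost everywhere on this set.

We claim that the pattern changes at most $n^c$ times along any coordinate line. It suffices to consider one observation $\X_i$. Suppose first that the varying weight belongs to $h_k$, and split the line into the five pieces of $\alpha$. On an interval where the signs in the earlier layers are fixed, the arguments in the next layer are affine. Each layer thus multiplies the number of intervals by at most $2w+1$. Hence the line splits into at most $n^c$ intervals on which the pattern of $h_k$ is constant and $z=h_k(\X_i)$ is affine. By \eqref{convex}, \eqref{nonexp} and induction, each $u_j(\X_i)$ is a nondecreasing $1$-Lipschitz function of $z$. So $h_{[j]}(\X_i)-u_{j-1}(\X_i)$ is monotone in $z$, whether or not $[j]=k$, and its sign changes at most twice on each interval. If instead the varying weight is $v_j$, then $u_l(\X_i)$ is nondecreasing in $v_j$ for $l\ge j$, so the argument of each residual unit is again monotone. This proves the claim.

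Consequently, on almost every coordinate line, each partial derivative of $\cL$ agrees almost everywhere with a function of total variation at most $n^c$. For $p=1$ the same is true of $J$.

\emph{Step 2: the smoothing error.} Put $b_\gamma=\nabla(\gamma\Delta+J)$ and $\tilde b_\gamma=\nabla(\gamma\tilde\Delta+\tilde J)$, where $1\le\gamma\le n$. For $p=2$ we have $\nabla\tilde J=\nabla J$. For both values of $p$, therefore, $|b_\gamma-\tilde b_\gamma|\le n^c$, and $\tilde b_\gamma$ is Lipschitz with constant $n^c/\delta$.

A function $f$ on $\R$ with total variation at most $n^c$ satisfies $\int|f(y+t)-f(y)|dy\le n^c|t|$. Let $\zeta$ be Gaussian with any mean and covariance $\varsigma^2\,\mathrm{Id}$. Its coordinates are independent and have densities at most $1/\varsigma$. Applying the Gaussian shift in the convolution one coordinate at a time and using Step 1, we get
\begin{equation}\label{bv}
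\EX|b_\gamma(\zeta)-\tilde b_\gamma(\zeta)|^2\le n^c\EX|b_\gamma(\zeta)-\tilde b_\gamma(\zeta)|\le n^c\delta/\varsigma.
\end{equation}

Next, $\EX|b_{\gamma_s}(\theta^s)|^2\le n^c$ for all $s$. For $p=1$ the drift is bounded. For $p=2$ we have
$$\theta^{s+1}=(1-2\eta)\theta^s-\eta\gamma_s\nabla\cL(\theta^s)+\sqrt{2\eta}\,\xi^s,$$
and summing the geometric series gives $\EX|\theta^s|^2\le n^c$.

Let $l=\lceil t_*^6\rceil$, so that $t_*^{-4}\le l\eta\le2t_*^{-4}$. For $s\ge l$, compare the $l$ steps leading to $\theta^s$ with the same steps without drift. By the chain rule, the divergence of the former from the latter is
$$\frac\eta4\sum_{i=s-l}^{s-1}\EX|b_{\gamma_i}(\theta^i)|^2\le n^ct_*^{-4}.$$
By Pinsker's inequality, the law of $\theta^s$ is within $n^ct_*^{-2}$ in total variation of the law of $\theta^{s-l}+\sqrt{2l\eta}\,\xi$, where $\xi$ is an independent standard Gaussian vector. Applying \eqref{bv} conditionally on $\theta^{s-l}$, with $\varsigma\ge t_*^{-2}$ and $\delta=t_*^{-4}$, we obtain
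\begin{equation}\label{small}
\EX|b_{\gamma_s}(\theta^s)-\tilde b_{\gamma_s}(\theta^s)|^2\le n^ct_*^{-2},\qquad s\ge l.
\end{equation}

\emph{Step 3: comparison of the paths.} Realize $\sqrt\eta\,\xi^s$ as the increments of $W$, and interpolate the algorithm on $[s\eta,(s+1)\eta]$ by
$$\theta(t)=\theta^s-(t-s\eta)b_{\gamma_s}(\theta^s)+\sqrt2\,(W_t-W_{s\eta}).$$
By Girsanov's theorem and the data processing inequality, the divergence of the law of $\theta^S$ from $\mu_{t_*}$ is at most
$$\KL(\pi\|\tilde\pi)+\frac14\sum_{s=0}^{S-1}\int_{s\eta}^{(s+1)\eta}\EX\big|b_{\gamma_s}(\theta^s)-\tilde b_{\gamma(t)}(\theta(t))\big|^2dt.$$
The first term is at most $D\delta$ by \eqref{moll}. We have $\EX|\theta(t)-\theta^s|^2\le n^c\eta$ and $|\gamma(t)-\gamma_s|\le n^c\eta$, so
$$\EX\big|\tilde b_{\gamma_s}(\theta^s)-\tilde b_{\gamma(t)}(\theta(t))\big|^2\le n^c(\eta\delta^{-2}+\eta^2)\le n^ct_*^{-2}.$$
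With \eqref{small}, the integrand is at most $n^ct_*^{-2}$ for $s\ge l$. The steps $s<l$ contribute at most $n^cl\eta$ in total. The divergence is therefore at most $n^c/t_*$, and Pinsker's inequality completes the proof.
\end{proof}

\end{document}
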